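\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\diam}{diam}

\title{The exact worst case of a bracketing algorithm\\
for piecewise smooth univariate minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst case of the Extremal Underestimating
Polynomial Method of Grant-Peters and Hauser, who proved that it halves its
bracket every five iterations. We show that the best possible reduction factor
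for $n\ge2$ iterations is exactly $1/P_{n-2}$, where $P_k$ is the $k$th Padovan
number. This improves the guaranteed linear rate from $0.8705\ldots$ to
$0.7548\ldots$, and the new rate is attained on a single convex function. We
also prove that their seven-point static method, for which no rate was
established, converges linearly at an absolute rate on unimodal maxima of two
smooth functions, and superlinearly if the minimiser is a kink.
\end{abstract}

\section{Introduction}\label{sec:intro}

An exact line search on a non-smooth objective often ends at a kink, where two
smooth pieces of the function meet. If only function values are available, such
a point is usually located by enclosing it in an interval, called a
\emph{bracket}, and shortening this interval by one evaluation at a time. Since
the search stops when the bracket is short, its cost is governed by the rate at
which the bracket length decreases.

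Grant-Peters and Hauser \cite{GH} designed a family of algorithms for this
setting. Their Static Underestimating Polynomial Method (SUPM) keeps seven
points and fits a quadratic on either side of the best one, with a parameter
$\alpha$ that pushes both quadratics below the objective. Its limit as
$\alpha\to\infty$ is the Extremal Underestimating Polynomial Method (EUPM). We
consider the following problem.

\begin{problem}\label{prob}
For each $n$, find the smallest constant $C_n$ such that $n$ iterations of the
EUPM multiply the bracket length by at most $C_n$, whatever the objective
function and the initial bracket. Decide also whether the SUPM shortens its
bracket at a guaranteed rate.
\end{problem}

The EUPM belongs to the class of methods which only compare function values.
Here the model result is that of Kiefer \cite{Kiefer}: the minimax bracket
lengths are given by the Fibonacci numbers, and Golden Section achieves the
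corresponding rate $0.618\ldots$. Pronzato, Wynn and Zhigljavsky \cite{PWZ}
study other methods of this class as dynamical systems. These works do not treat
the EUPM, whose step depends on points outside the bracket.

A second class consists of interpolation methods \cite{Jarratt,Brent}, whose
superlinear convergence requires smoothness at the minimiser. Methods designed
for kinks tend to use more information, such as the individual pieces
\cite{MO}, derivatives \cite{LM,GU}, or convexity \cite{OH}. An exception is the
five-point method of Mifflin and Strodiot \cite{MS}, which has a form of better
than linear convergence and on which the SUPM was modelled.

To our knowledge, the only earlier results on Problem~\ref{prob} are in
\cite{GH}. The main theorem of that paper \cite[Section 4.1]{GH} states that
$C_5\le\frac12$, and hence $C_n\le2^{-\lfloor n/5\rfloor}$. It is proved by
listing the possible sequences of five updates, with the help of computer
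algebra. For the SUPM, \cite[Section 3]{GH} estimates the error of one trial
point. The authors point out that this estimate does not yield even linear
convergence, because one end of the bracket might stop moving.

Our main result is that
\[
 C_n=\frac1{P_{n-2}}\quad(n\ge2),\qquad\text{where}\quad
 P_0=P_1=P_2=1,\quad P_{k+3}=P_{k+1}+P_k .
\]
The worst-case rate of the EUPM is therefore $1/\rho=0.7548\ldots$, where
$\rho$ is the real root of $\rho^3=\rho+1$. This rate cannot be improved even if
the constant in front is allowed to depend on the function and on the initial
bracket. For the SUPM we prove global linear convergence on unimodal maxima of
two smooth functions, and superlinear convergence at a kink, under the same
condition on $\alpha$ as in \cite{GH}.

We fix our notation in Section~\ref{sec:bracketing}. Section~\ref{sec:supm}
treats the SUPM, and Section~\ref{sec:eupm}, which does not depend on it,
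contains the main result. The old and new bounds are compared in
Section~\ref{sec:numbers}. The construction of a single worst-case function is
given in Appendix~\ref{sec:appendix}.

\section{Bracketing Methods}\label{sec:bracketing}

We first recall the framework of \cite{GH}.

\begin{definition}[Extended Bracket]
A \textbf{configuration} is a strictly increasing tuple
\[
 \X=(x^L_j,\dots,x^L_1,x^M,x^R_1,\dots,x^R_j),
\]
where $j=3$ for the SUPM and $j=2$ for the EUPM. We call $x^L_1,x^R_1$ its
endpoints and $x^M$ its middle point, and write $b(\X)=x^R_1-x^L_1$ and
$\diam(\X)=x^R_j-x^L_j$. A configuration is an \textbf{extended bracket} of $f$
if $f(x^L_1)\ge f(x^M)\le f(x^R_1)$.
\end{definition}

\begin{definition}[Cuts]\label{def:cuts}
Let $t\in(x^L_1,x^R_1)\setminus\{x^M\}$ be a trial point, and let $y_1<y_2$ be
the points $t$ and $x^M$ in increasing order. The \textbf{right cut} makes $y_1$
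the middle point and $y_2$ the right endpoint. The old points $x^R_i$ move one
place outwards, and the outermost one is dropped. The \textbf{left cut} makes
$y_2$ the middle point and $y_1$ the left endpoint, and shifts the points
$x^L_i$ in the same way. The four updates of \cite{GH} are
\[
\begin{array}{c|cc}
 & t<x^M & t>x^M\\ \hline
\text{right cut} & U_1 & U_3\\
\text{left cut} & U_4 & U_2
\end{array}
\]
\end{definition}

Starting from an extended bracket $\X_0$, a bracketing method computes a trial
point $t_n$ from $\X_n$. It obtains $\X_{n+1}$ by the right cut if
$f(y_1)<f(y_2)$, and by the left cut if $f(y_1)>f(y_2)$. If the two values are
equal we allow either cut. In each case $\X_{n+1}$ is an extended bracket. The
reflection $x\mapsto-x$ exchanges the two cuts and commutes with both of the
step rules below. As in \cite{GH}, we use it to halve the number of cases.

\begin{remark}\label{rem:convention}
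The updates are not defined if $t_n$ coincides with the middle point. In
practice this is prevented by imposing a minimum distance between points. Like
the two convergence theorems of \cite{GH}, our results concern the unmodified
steps in exact arithmetic. Upper bounds on $b(\X_n)$ are asserted for every $n$
for which $\X_n$ is defined. No coincidence occurs in our lower bound examples.
\end{remark}

\section{Static Underestimating Polynomial Method}\label{sec:supm}

For a seven-point extended bracket, put $h=\max(x^R_3-x^L_1,\,x^R_1-x^L_3)$ and
$\pi_k(x)=(x-x^k_1)(x-x^k_2)$ for $k\in\{L,R\}$. In divided difference notation,
the model functions of the SUPM are
\[
 q^k(x)=f(x^k_1)+f[x^k_1,x^k_2](x-x^k_1)
 +\bigl(f[x^k_1,x^k_2,x^k_3]-\alpha h\bigr)\pi_k(x).
\]
The trial point is any minimiser of $\max(q^L,q^R)$ over $[x^L_1,x^R_1]$.

\begin{assumption}\label{ass}
On a compact interval containing $\X_0$ we have $f=\max(f_L,f_R)$, where $f_L''$
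and $f_R''$ are Lipschitz with constant $\Lambda$. This interval contains a
point $x^*$ such that $f=f_L$ is strictly decreasing for $x\le x^*$, and $f=f_R$
is strictly increasing for $x\ge x^*$. Finally, $\alpha>0$ and
$\alpha\ge\Lambda/2$.
\end{assumption}

\begin{remark}
The threshold $\Lambda/2$ is that of \cite[Section 3]{GH}. The error estimate
proved there assumes that $f_L'(x^*)<0<f_R'(x^*)$ and that all seven points are
close to $x^*$, which implies the monotonicity required above. We do not need
the bracket to be small, and we allow zero slopes as well as the smooth case
$f_L=f_R$.
\end{remark}

Throughout this section Assumption~\ref{ass} holds and $x^*=0$. Every extended
bracket then has $x^L_1<0<x^R_1$. We measure the progress on the two sides by
\[
 \lambda=\sqrt{x^L_1x^L_2},\qquad \mu=\sqrt{x^R_1x^R_2},
\]
and write $\lambda_n,\mu_n$ for the values at $\X_n$. Both sequences are
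non-increasing.

We use two standard facts about divided differences at distinct points. If $g$
is $C^2$, then $2g[x_0,x_1,x_2]=g''(\zeta)$ for some $\zeta$ in the interval
spanned by the points. If $g''$ is $\Lambda$-Lipschitz, then
$|g[x_0,x_1,x_2,x_3]|\le\Lambda/6$. (For $g\in C^3$ this is again the mean value
formula, and the general case follows by smoothing.) Our first lemma is a
two-sided version of the underestimation property in \cite{GH}.

\begin{lemma}\label{lem:error}
Let $e_k=f_k-q^k$ for $k\in\{L,R\}$. On $[x^L_1,x^R_1]$ it holds that
\[
 \tfrac23\alpha h\,\pi_k\le e_k\le\tfrac43\alpha h\,\pi_k
 \qquad\text{and}\qquad e_R'<0<e_L'.
\]
\end{lemma}

\begin{proof}
By reflection it suffices to take $k=L$. We have $e_L(x^L_1)=0$, and for
$x\in(x^L_1,x^R_1]$ Newton's remainder formula gives
\[
 e_L(x)=\bigl(\alpha h+f_L[x^L_1,x^L_2,x^L_3,x](x-x^L_3)\bigr)\pi_L(x).
\]
The second term in the parentheses has modulus at most
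$\Lambda h/6\le\alpha h/3$, which proves the two bounds. The lower bound implies
$e_L'(x^L_1)>0$. Moreover, for some $\zeta\in[x^L_3,x^L_1]$,
\[
 e_L''(x)=f_L''(x)-f_L''(\zeta)+2\alpha h\ge(2\alpha-\Lambda)h\ge0 .
\]
Hence $e_L'>0$ on the whole interval.
\end{proof}

Next we show that if one side lags behind, then the trial point falls on that
side.

\begin{lemma}\label{lem:side}
The trial point $t$ lies in $(x^L_1,x^R_1)$ and satisfies
\begin{align}
 (1+\sqrt2)\,|t|&\le\sqrt2\,\mu-\lambda\quad\text{if }t\ge0,\label{eq:pos}\\
 (1+\sqrt2)\,|t|&\le\sqrt2\,\lambda-\mu\quad\text{if }t\le0,\label{eq:neg}\\
 |f_R(t)-f_L(t)|&\le\tfrac43\alpha h\max(\lambda,\mu)^2.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
By reflection assume $t\ge0$, so that $t>x^L_1$. Lemma~\ref{lem:error} gives
$(q^R)'(t)=f_R'(t)-e_R'(t)>0$. If $q^R(t)>q^L(t)$, a small move to the left
would decrease $\max(q^L,q^R)$. Therefore $q^R(t)\le q^L(t)$, and so
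\begin{equation}\label{eq:balance}
 0\le f_R(t)-f_L(t)\le e_R(t)-e_L(t).
\end{equation}
Lemma~\ref{lem:error} now yields $0<\pi_L(t)\le2\pi_R(t)$. In particular
$t<x^R_1<\mu$. By the inequality of arithmetic and geometric means,
$\pi_L(t)\ge(\lambda+t)^2$ and $\pi_R(t)\le(\mu-t)^2$. Thus
$\lambda+t\le\sqrt2(\mu-t)$, which is \eqref{eq:pos}. Finally \eqref{eq:gap}
follows from \eqref{eq:balance}, since $e_L(t)\ge0$ and $\pi_R(t)\le\mu^2$.
\end{proof}

The following lemma turns bounds on trial points into bounds on the bracket.

\begin{lemma}\label{lem:six}
Let $\xi>0$. If $t_n,\dots,t_{n+5}\in[-\xi/\sqrt2,\,\xi]$, then
$\mu_{n+6}\le\xi$.
\end{lemma}

\begin{proof}
Suppose that $\mu_{n+6}>\xi$, so that $\mu>\xi$ during all six iterations. Each
of the six cuts creates a new endpoint. These endpoints are distinct, and each
is either the middle point of $\X_n$ or one of $t_n,\dots,t_{n+5}$. Call a cut
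\emph{fresh} in the latter case. At least five of the cuts are fresh. Two fresh
right cuts would give $x^R_2\le\xi$ and hence $\mu\le\xi$. So there are at least
four fresh left cuts.

After the second of these we have $\lambda\le\xi/\sqrt2<\mu/\sqrt2$. By
\eqref{eq:neg}, the remaining trial points among the six are positive. The next
left cut therefore leaves a positive middle point. From then on both points
being compared are positive, and another left cut would contradict $x^L_1<0$.
So there are at most three fresh left cuts, a contradiction.
\end{proof}

\begin{theorem}\label{thm:supm}
Let Assumption~\ref{ass} hold and put $D=\diam(\X_0)$. The SUPM satisfies
\begin{equation}\label{eq:supmlin}
 b(\X_n)\le2D\,(2-\sqrt2)^{\lfloor n/6\rfloor}.
\end{equation}
If in addition $f_L'(x^*)<f_R'(x^*)$, then there are $K>0$ and $n_0$, depending
only on $f_L,f_R,\alpha$ and $D$, such that
\begin{equation}\label{eq:supmsuper}
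 b(\X_n)\le\frac2K\,2^{-2^{\lfloor(n-n_0)/6\rfloor}}\qquad(n\ge n_0).
\end{equation}
Thus at a kink the bracket length has R-order at least $2^{1/6}$.
\end{theorem}

\begin{proof}
Let $m_n=\max(\lambda_n,\mu_n)$. Both endpoints of $\X_n$ lie in $[-m_n,m_n]$,
so $b(\X_n)\le2m_n$. Also $m_0\le D$. Put
$\kappa=2-\sqrt2=\sqrt2/(1+\sqrt2)$.

Suppose that $\mu_{n+6}>\kappa m_n$, and let $n\le k\le n+5$. If $t_k\ge0$, then
$t_k\le\kappa m_n$ by \eqref{eq:pos}. If $t_k\le0$, then \eqref{eq:neg} gives
\[
 |t_k|\le\frac{\sqrt2-\kappa}{1+\sqrt2}\,m_n<\frac{m_n}{1+\sqrt2}
 =\frac{\kappa m_n}{\sqrt2}.
\]
This contradicts Lemma~\ref{lem:six} with $\xi=\kappa m_n$. Hence
$\mu_{n+6}\le\kappa m_n$. By reflection the same bound holds for
$\lambda_{n+6}$, so $m_{n+6}\le\kappa m_n$, and \eqref{eq:supmlin} follows.

Now let $\gamma=\frac12(f_R'(0)-f_L'(0))>0$ and $K=2\alpha D/\gamma$. Since
$f_L(0)=f_R(0)$, there is $\delta>0$ such that $|f_R(x)-f_L(x)|\ge\gamma|x|$ for
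$|x|\le\delta$. Choose $n_0$ with
$\kappa^{\lfloor n_0/6\rfloor}D\le\min(\delta,1/(2K))$. For $k\ge n\ge n_0$,
\eqref{eq:gap} and $h\le D$ give
\[
 |t_k|\le\frac{4\alpha D}{3\gamma}\,m_n^2\le\frac{Km_n^2}{\sqrt2}.
\]
Lemma~\ref{lem:six} and its reflection yield $Km_{n+6}\le(Km_n)^2$. As
$Km_{n_0}\le\frac12$, this proves \eqref{eq:supmsuper}.
\end{proof}

\section{Extremal Underestimating Polynomial Method}\label{sec:eupm}

The EUPM acts on five-point configurations, with the trial point
\begin{equation}\label{eq:sigma}
 \sigma(\X)=\frac{x^R_1x^R_2-x^L_1x^L_2}{x^R_1+x^R_2-x^L_1-x^L_2}.
\end{equation}
This rule commutes with affine changes of variable. Following
\cite[Appendix A]{GH}, we describe $\X$ by its \emph{gaps}
\[
 (p,q,r,s)=(x^L_1-x^L_2,\ x^M-x^L_1,\ x^R_1-x^M,\ x^R_2-x^R_1),
\]
and we write $b=b(\X)=q+r$. The trial point divides the bracket into two parts,
of lengths
\begin{equation}\label{eq:uv}
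 u=\sigma(\X)-x^L_1=\frac{b(b+s)}{2b+p+s},\qquad
 v=x^R_1-\sigma(\X)=\frac{b(b+p)}{2b+p+s}.
\end{equation}

\subsection{Theoretical Convergence of the EUPM}

The objective function enters the EUPM only through the choice of cut. As in
\cite{GH}, we may therefore study sequences of updates in place of functions.

\begin{definition}[Admissible Sequence]
A sequence $I$ with entries in $\{1,2,3,4\}$ is \textbf{admissible} for $\X$ if
the corresponding updates can be applied to $\X$ in turn, from left to right.
This means that at every step the trial point \eqref{eq:sigma} lies strictly on
the side of the middle point required by Definition~\ref{def:cuts}. If $I$ is
finite, we write $|I|$ for its length and $U_I\X$ for the result. The symbol
$1^N$ stands for $N$ consecutive ones.
\end{definition}

The Padovan numbers $P_0,P_1,\ldots$ are $1,1,1,2,2,3,4,5,7,9,12,\dots$. They are
non-decreasing, and $\rho^{k-2}\le P_k\le\rho^k$ by induction. We will also use
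the fact that
\begin{equation}\label{eq:five}
 \ell_{k+3}=\ell_{k+1}+\ell_k\ \ (k\ge0)
 \quad\Longrightarrow\quad \ell_{k+5}-\ell_{k+4}=\ell_k\ \ (k\ge0),
\end{equation}
which holds because $\ell_{k+5}-\ell_{k+4}=\ell_{k+3}-\ell_{k+1}$. Our main
result is as follows.

\begin{theorem}\label{thm:main}
For every function $f$, every extended bracket $\X_0$ of $f$ and every $n\ge2$,
the EUPM satisfies
\[
 \frac{b(\X_n)}{b(\X_0)}<\frac1{P_{n-2}}\le\rho^{4-n}.
\]
For each $n\ge2$ the constant $1/P_{n-2}$ is the best possible, even if $f$ is
restricted to be the maximum of two affine functions.
\end{theorem}

The case $n=5$ is the main theorem of \cite{GH}. The examples which show that
Theorem~\ref{thm:main} is sharp depend on $n$, so they leave open whether each
individual run eventually converges faster. The next result rules this out.

\begin{theorem}\label{thm:single}
Let $\varepsilon_n>0$ tend to $0$. There exist convex functions
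$f_L,f_R\in C^\infty(\mathbb R)$ and an extended bracket $\X_0$ of
$f=\max(f_L,f_R)$ such that $f$ has a unique minimiser, the EUPM is defined for
all $n$, and
\[
 b(\X_n)\ge\varepsilon_n\rho^{-n}\qquad\text{for infinitely many }n.
\]
In particular, taking $\varepsilon_n=1/(n+1)$ gives a run with
$\limsup_n b(\X_n)^{1/n}=1/\rho$.
\end{theorem}

We prove Theorem~\ref{thm:main} in the next subsection and
Theorem~\ref{thm:single} in Appendix~\ref{sec:appendix}.

\subsection{Proof of Theorem \ref{thm:main}}

The theorem is the combination of the following two lemmas.

\begin{lemma}\label{lem:upper}
If $I$ is admissible for $\X_0$ and $|I|=n\ge2$, then
$b(U_I\X_0)<b(\X_0)/P_{n-2}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For each $n\ge2$ there are runs of the EUPM on maxima of two affine functions
for which $b(\X_n)/b(\X_0)$ is arbitrarily close to $1/P_{n-2}$.
\end{lemma}

The bracket length can remain almost constant for four iterations, so it is not
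a suitable quantity for an induction. We use instead a potential which takes the
outer points into account. Define
\[
 H_a(y)=\frac1y+\frac1{y+a},\qquad
 \Phi^L(\X)=H_p(b),\qquad \Phi^R(\X)=H_s(b),\qquad
 \Phi=\min(\Phi^L,\Phi^R).
\]
For $a>0$ the function $H_a$ is strictly decreasing on $(0,\infty)$. From
\eqref{eq:uv} we obtain
\begin{equation}\label{eq:recip}
 \frac1u=\Phi^R(\X)+\frac{p}{b(b+s)},\qquad
 \frac1v=\Phi^L(\X)+\frac{s}{b(b+p)},
\end{equation}
and therefore
\begin{equation}\label{eq:uvphi}
 \max(u,v)<1/\Phi(\X).
\end{equation}
We first show that $\Phi$ controls the bracket length two iterations later.

\begin{lemma}\label{lem:two}
Let $\X''$ be obtained from $\X$ by two cuts. Then $b(\X'')<1/\Phi(\X)$. If both
are right cuts, then $b(\X'')\le u$.
\end{lemma}

\begin{proof}
By reflection assume that the first cut is a right cut. Call its result $\X'$,
and mark the associated quantities with a prime. Then $b'<b$, $b'+s'=b$ and
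$p'=p$. By \eqref{eq:recip},
\[
 \frac1{u'}=\frac1b+\frac1{b'}+\frac p{bb'}
 >\frac1b+\frac1{b+s}+\frac p{b(b+s)}=\frac1u,
 \qquad \frac1{v'}>H_p(b')>H_p(b)\ge\Phi(\X).
\]
Let $y_1<y_2$ be the points compared at $\X$. Then $\X'$ has endpoints
$x^L_1,y_2$ and middle point $y_1\le\sigma(\X)$. If the second cut is a right
cut, then $b(\X'')=\max(u',y_1-x^L_1)\le u$. If it is a left cut, then
$b(\X'')=\max(v',y_2-y_1)$, where $y_2-y_1=|\sigma(\X)-x^M|<\max(u,v)$. In both
cases \eqref{eq:uvphi} completes the proof.
\end{proof}

\begin{lemma}\label{lem:add}
For every configuration it holds that
\[
 H_p(u)\ge H_p(b)+H_p(b+s)=H_s(b)+H_s(b+p).
\]
\end{lemma}

\begin{proof}
Put $c=b+s$. Then $u=bc/(b+c+p)$ and $u+p=(b+p)(c+p)/(b+c+p)$, so
\[
 \frac1u=\frac1b+\frac1c+\frac p{bc},\qquad
 \frac1{u+p}=\frac1{b+p}+\frac1{c+p}-\frac p{(b+p)(c+p)}.
\]
Adding these gives
\[
 H_p(u)\ge\frac1b+\frac1{b+p}+\frac1{b+s}+\frac1{b+p+s}.
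\]
The two expressions in the statement are two ways of pairing these four terms.
\end{proof}

We can now prove the upper bound. The induction runs over all admissible
sequences at once, because one of its cases uses a cut that the algorithm did
not make.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Scale so that $b(\X_0)=1$. Say that a configuration has \emph{level} $n$ if it
equals $U_I\X_0$ for some admissible $I$ of length $n$. By Lemma~\ref{lem:two},
it suffices to show that
\begin{equation}\label{eq:claim}
 \Phi(\X)>P_n\qquad\text{for every $\X$ of level $n$}.
\end{equation}
For $n\le2$ this follows from $\Phi(\X)>1/b(\X)\ge1$. Let $n\ge3$ and assume
\eqref{eq:claim} at all lower levels. Lemma~\ref{lem:two} then gives
\begin{equation}\label{eq:known}
 1/b(\X)>P_{k-2}\qquad\text{for every $\X$ of level $k$, where }2\le k\le n.
\end{equation}
Let $\X_0,\dots,\X_n$ be the configurations along an admissible sequence, and
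give their quantities the corresponding subscripts. By reflection assume that
the cut from $\X_{n-1}$ to $\X_n$ is a right cut. Then $b_n+s_n=b_{n-1}$, so
\[
 \Phi^R_n=\frac1{b_n}+\frac1{b_{n-1}}>P_{n-2}+P_{n-3}=P_n .
\]
It remains to bound $\Phi^L_n=1/b_n+1/(b_n+p_n)$.

\smallskip
\emph{Case 1: the cut from $\X_{n-2}$ to $\X_{n-1}$ is a right cut.}
Write $b,p,s,u$ for the quantities at $\X_{n-2}$. We have $p_n=p$, and
$b_n\le u$ by Lemma~\ref{lem:two}. Hence Lemma~\ref{lem:add} gives
\[
 \Phi^L_n\ge H_p(u)\ge H_p(b)+H_p(b+s)=H_s(b)+H_s(b+p).
\]
If $\X_{n-2}$ came from a right cut, then $b+s=b_{n-3}$ and $p=p_{n-3}$, so the
first sum equals $\Phi^L_{n-2}+\Phi^L_{n-3}$. If it came from a left cut, then
$b+p=b_{n-3}$ and $s=s_{n-3}$, so the second sum equals
$\Phi^R_{n-2}+\Phi^R_{n-3}$. Either way, $\Phi^L_n>P_{n-2}+P_{n-3}=P_n$.

\smallskip
\emph{Case 2: the cut from $\X_{n-2}$ to $\X_{n-1}$ is a left cut.}
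Let $a$ be the left endpoint of $\X_{n-2}$, and let $y_1<y_2$ be the points
compared there. Then $\X_{n-1}$ has middle point $y_2$, and $\X_n$ has
\[
 x^L_2=a,\qquad x^L_1=y_1,\qquad x^R_1=\max(y_2,t_{n-1}).
\]
If $t_{n-1}<y_2$, then $b_n+p_n=y_2-a$. This is the bracket length of the right
cut of $\X_{n-2}$, a configuration of level $n-1$. By \eqref{eq:known},
$\Phi^L_n>P_{n-2}+P_{n-3}=P_n$.

If $t_{n-1}>y_2$, then $b_n=u_{n-1}$, so $1/b_n>\Phi_{n-1}>P_{n-1}$ by
\eqref{eq:uvphi}. Also $b_n+p_n<b_{n-2}$. It is therefore enough to check that
$1/b_{n-2}\ge P_n-P_{n-1}$. For $n=3,4$ the right-hand side is at most $1$. For
$n\ge5$ it equals $P_{n-5}\le P_{n-4}$ by \eqref{eq:five}, and \eqref{eq:known}
applies. This proves \eqref{eq:claim}.
\end{proof}

The worst case arises when the two left points nearly coincide and $U_1$ is
applied repeatedly. The next lemma describes how such a run begins. Given
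$p,r,s>0$ and $q\ge0$, define
\begin{gather}
 g_0=r,\qquad g_1=\frac{r(r+s)}{2r+s+q},\qquad
 g_2=\frac{r(r+s)-q(q+p)}{2r+s+2q+p},\label{eq:g012}\\
 \frac1{g_{k+3}}=\frac1{g_k}+\frac1{g_{k+1}}+\frac q{g_kg_{k+1}}.\label{eq:grec}
\end{gather}
Note that $g_3>0$ does not depend on $g_2$. We use the later terms only when
$g_3<g_2$.

\begin{lemma}\label{lem:run}
Suppose that $g_3<g_2$. Then $(g_k)$ is positive and strictly decreasing, and
$g_k\le g_0/P_k$. If moreover $q>0$, then for every $N\ge0$ the sequence
$2\,3\,1^N$ is admissible for $\X=(-q-p,-q,0,r,r+s)$ and leads to
\[
 \Y_N=(-q,\,0,\,g_{N+2},\,g_{N+1},\,g_N),
\]
whose trial point is $g_{N+3}$.
\end{lemma}

\begin{proof}
We have $g_0>g_1>g_2>g_3>0$, and the first assertions follow from
\eqref{eq:grec} by induction. Let $q>0$. By \eqref{eq:sigma},
$\sigma(\X)=g_2>0$, so $U_2$ applies and gives $(-q,0,g_2,r,r+s)$. The trial
point of this configuration is $g_1>g_2$, so $U_3$ applies and gives $\Y_0$.
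Finally,
\[
 \sigma(\Y_k)=\frac{g_kg_{k+1}}{g_k+g_{k+1}+q}=g_{k+3}<g_{k+2},
\]
so $U_1$ applies to $\Y_k$ and gives $\Y_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\X_0$ have middle point $0$ and gaps $(\eta^{-4},\eta^2,1,\eta^{-1})$,
where $\eta\downarrow0$. By \eqref{eq:uv}, $u\sim\eta^3$, so the trial point is
negative for small $\eta$. Thus $U_4$ applies, and $\X_1=U_4\X_0$ has gaps
$(u,\eta^2-u,1,\eta^{-1})$. For these gaps $g_0,g_1,g_2\to1$ and
$g_3\to\frac12$. Hence Lemma~\ref{lem:run} applies, and \eqref{eq:grec} shows
that $g_k\to1/P_k$ for each fixed $k$. Along the sequence $4\,2\,3\,1\,1\cdots$
we have $b(\X_2)=g_0$ and $\X_n=\Y_{n-3}$ for $n\ge3$. Therefore
\[
 \frac{b(\X_n)}{b(\X_0)}=\frac{g_{n-2}}{1+\eta^2}\longrightarrow\frac1{P_{n-2}}.
\]

It remains to realise the first $n$ updates by a function. Choose
$x^*\in(0,g_n)$ and $A>0$ with $g_2-x^*<Ax^*<1-x^*$, and set
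$f(x)=\max\bigl(A(x^*-x),\,x-x^*\bigr)$. Then $f(g_2)<f(0)<f(1)$, and
$f(x)>f(0)$ for $x<0$. So $\X_0$ is an extended bracket of $f$, and the first
two updates are $U_4$ and $U_2$. The next $n-2$ iterations compare points to the
right of $x^*$, so they all make right cuts, as required.
\end{proof}

\section{Numerical Comparison}\label{sec:numbers}

Table~\ref{tab} evaluates the bound of \cite{GH} and that of
Theorem~\ref{thm:main}. Asymptotically, the former allows $5$ evaluations per
binary digit of accuracy, whereas the true worst case is
$1/\log_2\rho\approx2.46$. The corresponding figure for Golden Section is about
$1.44$. The EUPM and Golden Section have similar average rates in the
experiments of \cite{GH}, but Theorem~\ref{thm:single} shows that this
similarity does not extend to all convex functions.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Iterations $n$ & 5 & 10 & 20 & 30 & 40 & 50\\
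\midrule
$2^{\lfloor n/5\rfloor}$, from \cite{GH} & 2 & 4 & 16 & 64 & 256 & 1024\\
$P_{n-2}$, best possible & 2 & 7 & 114 & 1897 & 31572 & 525456\\
\bottomrule
\end{tabular}
\caption{Guaranteed lower bounds on $b(\X_0)/b(\X_n)$ for the EUPM.}
\label{tab}
\end{table}

\section{Conclusion}

We have found the exact worst case of the EUPM for every number of iterations
$n\ge2$, and shown that its asymptotic rate $1/\rho$ is attained on a single
convex function. We have also shown that neither end of the SUPM bracket can
stall under Assumption~\ref{ass}. That method converges linearly at a rate
independent of $f$ and $\alpha$, and at a kink it reaches a bracket of length
$\epsilon$ within $O(\log\log(1/\epsilon))$ iterations.

The constants in Theorem~\ref{thm:supm} are not claimed to be sharp. We have not
analysed the minimum distance rule of Remark~\ref{rem:convention}, nor the
dynamic variant in \cite{GH}, which adjusts $\alpha$ during the run.

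\appendix
\section{Proof of Theorem \ref{thm:single}}\label{sec:appendix}

A run of updates $U_1$ is slow only while the gap $q$ in \eqref{eq:grec} is not
large compared with the bracket. To start another slow run we need a new, much
smaller gap, which appears when a trial point nearly hits the middle point. We
arrange for this to happen infinitely often by tuning the parameter in
\[
 \X_0(\tau)=(-1-\tau,\,-\tau,\,0,\,1,\,2),\qquad 0<\tau\le1 .
\]

\begin{definition}[Stage]
A \textbf{stage} is a triple $(T,\bar\tau,I)$, where $T\subset[0,1]$ is a
non-degenerate compact interval with endpoint $\bar\tau$ and $I$ is a finite
sequence, such that:
\begin{enumerate}
\item for every $\tau\in T\setminus\{\bar\tau\}$, we have $\tau>0$ and $I$ is
admissible for $\X_0(\tau)$;
\item $U_I\X_0(\tau)$ extends continuously to $\tau=\bar\tau$, where its gaps
satisfy $q=0$, $p,r,s>0$ and $p<r+s$.
\end{enumerate}
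\end{definition}

For example, $([0,1],0,\emptyset)$ is a stage. Given a stage, define
$g_k=g_k(\tau)$ from the gaps of $U_I\X_0(\tau)$ by \eqref{eq:g012} and
\eqref{eq:grec}. At $\bar\tau$ we have
\[
 0<\frac1{g_2}=\frac1{g_1}+\frac p{r(r+s)}<\frac1{g_1}+\frac1r=\frac1{g_3}.
\]
We always shorten $T$, keeping the endpoint $\bar\tau$, so that $g_3<g_2$ on all
of $T$. Then Lemma~\ref{lem:run} applies, and each $g_k$ is positive and
continuous on $T$.

\begin{lemma}\label{lem:stage}
For every stage $(T,\bar\tau,I)$ there is $c>0$ with the following property. For
all sufficiently large $N$ there is a stage $(T',\bar\tau',I')$ such that
\[
 T'\subset T\setminus\{\bar\tau\},\qquad I'=I\,2\,3\,1^N4\,3\,4,\qquad
 g_{N-3}\ge c\rho^{-N}\ \text{ on }T'.
\]
Here $g_{N-3}$ refers to the given stage.
\end{lemma}

\begin{proof}
Place the origin at the middle point of $U_I\X_0(\tau)$. For $\tau\ne\bar\tau$,
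the sequence $I\,2\,3\,1^N4$ is admissible and leads to
$(0,g_{N+3},g_{N+2},g_{N+1},g_N)$. Define the following continuous functions on
$T$:
\[
 w=\frac{g_Ng_{N+1}}{g_N+g_{N+1}-g_{N+3}},\qquad
 w'=\frac{w\,g_{N+1}}{w+g_{N+1}-g_{N+3}},\qquad
 \Delta=w'-g_{N+2}.
\]
We have $g_{N+3}<w<g_{N+1}$, and hence $w'<w$. The next trial point is $w$. If
$w>g_{N+2}$, then $U_3$ applies and the following trial point is $w'$. If also
$\Delta<0$, then $U_4$ applies and gives
\begin{equation}\label{eq:next}
 (g_{N+3},\,w',\,g_{N+2},\,w,\,g_{N+1}).
\end{equation}
We look for a zero of $\Delta$.

\smallskip
\emph{Step 1: $\Delta(\bar\tau)<0$ for large $N$.}
At $\bar\tau$ we have $q=0$, so $1/g_k$ is an unbounded solution of the Padovan
recurrence. The two roots of $x^3=x+1$ other than $\rho$ have modulus
$\rho^{-1/2}<1$. Hence $g_{k+1}/g_k\to\theta:=1/\rho$. Using
$\theta^2+\theta^3=1$, we find
\[
 \frac w{g_N}\to\frac\theta{1+\theta-\theta^3}=\frac1{1+\theta}=\theta^2,
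 \qquad
 \frac{w'}{g_N}\to\frac{\theta^3}{\theta+\theta^2-\theta^3}<\theta^2 .
\]
Since $g_{N+2}/g_N\to\theta^2$, the claim follows.

\smallskip
\emph{Step 2: a consequence of $\Delta\le0$.}
Let $\tau\ne\bar\tau$, so that $q>0$. The recurrence \eqref{eq:grec} is a
delayed secant iteration for the quadratic $x(x+q)$, and the classical
substitution for such iterations linearises it. Indeed,
\[
 1+\frac q{g_{k+3}}=\Bigl(1+\frac q{g_k}\Bigr)\Bigl(1+\frac q{g_{k+1}}\Bigr),
\]
so $\ell_k=\log(1+q/g_k)$ satisfies the Padovan recurrence. As
$0<\ell_0<\ell_1<\ell_2\le q/g_2$, it follows that
\begin{equation}\label{eq:ell}
 \ell_0P_k\le\ell_k\le(q/g_2)P_k .
\end{equation}
Next, $1/w'<1/w+1/g_{N+1}<1/g_N+2/g_{N+1}<3/g_{N+1}$. If $\Delta\le0$, this
gives $g_{N+1}<3g_{N+2}$, and \eqref{eq:five} yields
\begin{equation}\label{eq:log3}
 \ell_{N-3}=\ell_{N+2}-\ell_{N+1}<\log\frac{g_{N+1}}{g_{N+2}}<\log3 .
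\end{equation}
Since $e^x-1\le2x$ on $[0,\log3]$, we obtain
$q/g_{N-3}\le2\ell_{N-3}\le2(q/g_2)\rho^{N}$. With $c=\frac12\min_Tg_2$, this
proves that
\begin{equation}\label{eq:slow}
 \Delta(\tau)\le0\quad\Longrightarrow\quad g_{N-3}(\tau)\ge c\rho^{-N}.
\end{equation}

\smallskip
\emph{Step 3: the new stage.}
Let $\tau_1$ be the other endpoint of $T$. By \eqref{eq:ell},
$\ell_{N-3}(\tau_1)\to\infty$. So for large $N$ the inequality \eqref{eq:log3}
fails at $\tau_1$, which means that $\Delta(\tau_1)>0$. Together with Step 1,
this shows that $\Delta$ has a zero. Let $\bar\tau'$ be the zero nearest to
$\bar\tau$. Then $\Delta<0$ strictly between $\bar\tau$ and $\bar\tau'$, and
$w>w'=g_{N+2}$ at $\bar\tau'$.

Let $T'\subset T\setminus\{\bar\tau\}$ be a compact interval which extends from
$\bar\tau'$ towards $\bar\tau$ and is so short that $w>g_{N+2}$ on it. Then $I'$
is admissible on $T'\setminus\{\bar\tau'\}$ and leads to \eqref{eq:next}, which
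is continuous on $T'$. At $\bar\tau'$ its gaps $(p',q',r',s')$ satisfy $q'=0$
and $p',r',s'>0$. The equation $w'=g_{N+2}$ can be rewritten as
\[
 g_{N+2}(g_{N+2}-g_{N+3})=(w-g_{N+2})(g_{N+1}-g_{N+2}),
\]
that is, $g_{N+2}\,p'=r'(r'+s')$. As $g_{N+2}>p'$, this implies $p'<r'+s'$.
Hence $(T',\bar\tau',I')$ is a stage, and \eqref{eq:slow} gives the required
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\psi(x)=xe^{-1/x}$ for $x>0$ and $\psi(x)=0$ for $x\le0$. This function is
convex and $C^\infty$, is strictly increasing on $[0,\infty)$, and satisfies
$\psi(1)<1$.

\smallskip
\emph{The initial bracket.}
Starting from $([0,1],0,\emptyset)$, we apply Lemma~\ref{lem:stage} repeatedly,
with integers $N_0,N_1,\ldots\ge4$, to obtain stages $(T_k,\bar\tau_k,I_k)$. Let
$a_k$, $y_k$ and $z_k$ be the middle point, the trial point and the right
endpoint of $U_{I_k}\X_0(\tau)$, and let $g^{(k)}_j$ be the sequence belonging
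to stage $k$. Put
\[
 \delta_k=a_{k+1}-a_k=g^{(k)}_{N_k+2},\qquad
 c_k=\frac{g^{(k)}_{N_k+1}}{\psi(z_k-y_k)},\qquad
 n_k=|I_k|+N_k-2 .
\]
The bracket length after $n_k$ updates is $g^{(k)}_{N_k-3}$. We choose $N_k$ so
large that on $T_{k+1}$
\begin{equation}\label{eq:choice}
 g^{(k)}_{N_k-3}\ge\varepsilon_{n_k}\rho^{-n_k},\qquad
 c_k\le2^{-k}\min(1,\delta_0,\dots,\delta_{k-1}).
\end{equation}
The first inequality can be met by Lemma~\ref{lem:stage}, since
$\varepsilon_n\to0$. For the second, note that $z_k-y_k=g^{(k)}_0-g^{(k)}_2$ and
$\delta_0,\dots,\delta_{k-1}$ are positive and continuous on $T_k$ and do not
depend on $N_k$, while $g^{(k)}_{N+1}\le g^{(k)}_0/P_{N+1}\to0$ uniformly on
$T_k$.

The compact intervals $T_k$ are nested, so they have a common point $\tau^*$,
which differs from every $\bar\tau_k$. Fix $\X_0=\X_0(\tau^*)$. The $I_k$ are
initial segments of one infinite sequence which is admissible for $\X_0$. By
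Lemma~\ref{lem:upper} the brackets shrink to a point $x^*$. This point is
interior to all of them, because both endpoints move infinitely often. By
construction,
\begin{equation}\label{eq:order}
 0\le a_k<a_{k+1}<x^*<y_{k+1}<z_{k+1}<a_k+g^{(k)}_{N_k+1}<y_k<z_k\le1,
\end{equation}
and $y_k\to x^*$.

\smallskip
\emph{The function.}
Define
\[
 f_L(x)=x^*-x,\qquad f_R(x)=\sum_{j\ge0}c_j\,\psi(x-y_j),\qquad
 f=\max(f_L,f_R).
\]
Since $\sum c_j<\infty$, the series and all its derivatives converge locally
uniformly. Thus $f_R$ is convex and $C^\infty$. It vanishes for $x\le x^*$ and
is strictly increasing for $x\ge x^*$. Hence $f$ is strictly decreasing to the
left of $x^*$ and strictly increasing to the right. By \eqref{eq:choice} and
\eqref{eq:order},
\[
 f(y_k)=\sum_{j>k}c_j\psi(y_k-y_j)\le\delta_k<x^*-a_k
 <g^{(k)}_{N_k+1}=c_k\psi(z_k-y_k)\le f(z_k).
\]
Since $f(a_k)=x^*-a_k$, this says that
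\begin{equation}\label{eq:values}
 f(y_k)<f(a_k)<f(z_k)\qquad(k\ge0).
\end{equation}
The case $k=0$, together with monotonicity to the left of $x^*$, shows that
$\X_0$ is an extended bracket of $f$.

It remains to check that $f$ selects the prescribed cuts. If the two points
being compared lie on the same side of $x^*$, then only one cut keeps $x^*$ in
the bracket. This is the prescribed cut, and by monotonicity it is also the one
selected by $f$. Between stages $k$ and $k+1$, exactly three comparisons involve
points on opposite sides of $x^*$:
\begin{enumerate}
\item the update $U_2$, which requires $f(y_k)<f(a_k)$;
\item the last update $U_1$, which requires
$f(a_{k+1})<f\bigl(a_k+g^{(k)}_{N_k+1}\bigr)$;
\item the last update $U_3$, which requires $f(a_{k+1})<f(z_{k+1})$.
\end{enumerate}
The first and third hold by \eqref{eq:values}. The second follows from the
third, because $x^*<z_{k+1}<a_k+g^{(k)}_{N_k+1}$. So the EUPM applied to $f$
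follows the constructed sequence, and \eqref{eq:choice} gives
$b(\X_{n_k})\ge\varepsilon_{n_k}\rho^{-n_k}$ for every $k$. The final assertion
of the theorem follows from this and Theorem~\ref{thm:main}.
\end{proof}

\end{document}
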